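# Potential Reduction with $O(\sqrt n)$ Complexity and Arbitrary Order of Convergence for Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze an interior-point algorithm that reduces the Tanabe–Todd–Ye potential function by two one-dimensional searches per iteration. It applies to any monotone linear complementarity problem with a given strictly feasible point and factors one matrix per iteration. It needs no neighborhood of the central path, no nondegeneracy and no strict complementarity. With potential parameter $n+\frac1{10}$ and $p+1$ linear solves per iteration, where $p\ge\max\{2,\ln n\}$, it takes $O(\sqrt n)$ iterations per digit of accuracy, apart from a term that depends on the starting point. Unless it stops at an exact solution, its iterates converge to a maximally complementary solution with Q-order at least $(p+1)/4$. For linear programs, a safeguarded variant with parameter $n+\sqrt n$ attains the same complexity and Q-quadratic convergence with two solves. These results improve a theorem of Tütüncü, whose quadratically convergent potential-reduction method for linear programs has a bound of $O(n)$ iterations per digit.

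## 1 Introduction

We consider potential-reduction algorithms for the horizontal linear complementarity problem
$$
(LCP)\qquad Hz=g,\qquad z=(x,s)\ge0,\qquad x^Ts=0, \tag{1}
$$
where $H\in\mathbb R^{n\times 2n}$ has rank $n$. We assume that the problem is *monotone*: $u^Tv\ge0$ for all $(u,v)$ in $\mathcal M:=\ker H$. We also assume that a point $z^0$ of $\mathcal F^0:=\{z>0:Hz=g\}$ is given. A primal-dual pair of linear programs with constraint matrix $A$ is the case $H=\operatorname{diag}(A,G)$, where the rows of $G$ form a basis of $\ker A$. In that case $u^Tv=0$ on $\mathcal M$.

A solution is *maximally complementary* if its support contains the support of every solution, and *strictly complementary* if $x+s>0$. Solvable linear programs have strictly complementary solutions. Monotone complementarity problems need not have one.

A potential-reduction method measures progress by a single function, usually that of Tanabe [16] and Todd and Ye [17]:
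$$
\Phi_\rho(z)=\rho\ln(x^Ts)-\sum_{i=1}^n\ln(x_is_i),\qquad\rho>n .
$$
Path-following methods instead confine their iterates to a neighborhood of the central path. In exchange, they can combine $O(\sqrt n)$ iterations per digit with local convergence of high order. Our aim is to obtain both properties when steps are selected by searching $\Phi_\rho$.

Three earlier results on potential reduction are closest to ours.

- Kojima, Mizuno and Yoshise [3] obtain $O(\sqrt n)$ iterations per digit for monotone problems, with a linear rate.
- Monteiro and Wright [8] obtain superlinear convergence, with Q-order up to but excluding two, when a strictly complementary solution exists.
- Tütüncü [19] obtains Q-quadratic convergence of the iterates on degenerate linear programs. His analysis takes $\rho\ge4n+2$ and gives $O(n)$ iterations per digit, each with two factorizations. The limit is not guaranteed to be strictly complementary, and he leaves open whether the method can be used on self-dual embeddings.

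Our algorithm searches $\Phi_\rho$ on a segment in the direction of [3] and on a polynomial arc. Its parameters are $\rho=n+q$, a real number $\nu$, and integers $m$ and $p$, subject to
$$
m\in\{1,2\},\qquad p\ge m,\qquad 0<\nu\le q,\qquad \nu<1/m. \tag{2}
$$
*The choice $m=1$ is allowed only when a strictly complementary solution exists.* A step on the arc must not increase $\Phi_{n+\nu}$. We call this condition the *safeguard*. It is redundant when $\nu=q$, which we call the *pure* case.

Write $\mu=x^Ts/n$ and $\psi=-\sum_i\ln(x_is_i/\mu)$, with a subscript $k$ for their values at the iterate $z^k$.

**Theorem 1.1** *Let (1) be monotone, let $z^0\in\mathcal F^0$, and choose the parameters as above. Algorithm 1 uses one factorization and $p+1$ solves per iteration. It either stops at an exact solution, or its iterates converge to a maximally complementary solution $z^*$. Moreover:*

1. *Let $0<\varepsilon\le\mu_0/2$. The number of iterations needed to stop or reach $\mu_k\le\varepsilon$ is*
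$$
O\Big(\psi_0+\sqrt n\ln\frac{\mu_0}\varepsilon\Big)\quad\text{if }q=\sqrt n,
$$
$$
O\Big(n^{\frac{p+1}{2p+1}}\Big(\psi_0+\ln\frac{\mu_0}\varepsilon\Big)\Big)\quad\text{if $\nu=q$ is a fixed constant.}
$$
2. *In an infinite run, $\|z^{k+1}-z^*\|\le C\|z^k-z^*\|^{R}$ with $C$ independent of $k$. Here $R=(p+1)/m$ if a strictly complementary solution exists, and $R=(1-5\nu)(p+1)/2$ otherwise.*

Four instances of the theorem are listed below.

| Problem | $\rho$ | $\nu$ | $m$ | $p$ | Pure | Iterations per digit | Q-order at least |
|---|---|---|---|---|---|---|---|
| LP | $n+\sqrt n$ | $1/2$ | 1 | 1 | no | $O(\sqrt n)$ | 2 |
| LP | $n+1/2$ | $1/2$ | 1 | 1 | yes | $O(n^{2/3})$ | 2 |
| monotone LCP | $n+\sqrt n$ | $1/25$ | 2 | 4 | no | $O(\sqrt n)$ | 2 |
| monotone LCP | $n+1/10$ | $1/10$ | 2 | $\ge\max\{2,\ln n\}$ | yes | $O(\sqrt n)$ | $(p+1)/4$ |

We also show that for $m=1$ the safeguard eventually excludes no minimizer, and that the iterates can leave every fixed neighborhood of the central path. The method can also be used on self-dual embeddings.

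The search directions are not new. Taylor arcs of weighted central paths were introduced by Monteiro, Adler and Resende [6]. The square-root parametrization $m=2$ comes from Stoer, Wechs and Mizuno [13, 14] and Sturm [15]. Potra [10] uses these arcs inside a wide neighborhood and obtains $O(\sqrt nL)$ complexity with orders $p+1$ and $(p+1)/2$. His is the closest path-following result. Controlling affine-scaling steps by a potential function goes back to [4, 8, 18].

Among recent methods, the parabolic target-following algorithms of [9, 1] start from any strictly feasible point, but they keep a neighborhood of a moving target, and their quadratic rate assumes nondegeneracy. The high-order method of [5] for semidefinite programs also uses neighborhoods.

Our contribution is to show that potential searches suffice. Globally, the gains available on the two search curves compensate for each other, even when $\rho-n$ is a small constant. Locally, we bound the error of the arc with explicit dependence on centrality, and we remove that dependence under strict complementarity.

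Section 2 describes the algorithm, and Section 3 proves its complexity bounds. Section 4 estimates the arc near the solution set and proves that the iterates converge. Section 5 determines the order of convergence. Section 6 concludes, and Section 7 contains the proof of the main technical lemma.

Products, quotients and powers of vectors are componentwise, and $e$ is a vector of ones. The norm $\|\cdot\|$ is Euclidean. The solution set of (1) is $\Omega$.

## 2 A Potential-Reduction Method with Two Search Curves

For $z\in\mathcal F^0$ put $w=xs/\mu$ and $\omega=\min_iw_i\le1$. Since $e^Tw=n$, we have $\psi=\sum_i(w_i-1-\ln w_i)$. Hence
$$
\max\{0,\ \ln(1/\omega)-1\}\le\psi\le n\ln(1/\omega). \tag{3}
$$
We remove a constant from the potential function and work with
$$
\phi_t(z):=\Phi_{n+t}(z)-(n+t)\ln n=t\ln\mu+\psi .
$$
Suppose that $z'\in\mathcal F^0$ satisfies $x's'=xsf$ for a vector $f$. Then $\mu'/\mu=\bar f:=w^Tf/n$ is a weighted mean of the $f_i$, and
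$$
\phi_t(z')-\phi_t(z)=(n+t)\ln\bar f-\sum_i\ln f_i. \tag{4}
$$

Define $\|v\|_z^2=\sum_i(w_i/\omega)|v_i|^2$, and $\|(a,b)\|_z^2=\|a\|_z^2+\|b\|_z^2$ for pairs. Then $\|v\|_\infty\le\|v\|\le\|v\|_z$ and $\|uv\|_z\le\|u\|_z\|v\|_z$.

If $h=(a,b)$ satisfies $zh\in\mathcal M$, monotonicity gives $\sum_iw_ia_ib_i\ge0$, and so $\|h\|_z\le\|a+b\|_z$. The map $h\mapsto a+b$ is therefore a bijection from the $n$-dimensional space $\{h:zh\in\mathcal M\}$ onto $\mathbb R^n$. We denote its inverse by $N$. Thus
$$
\|Nv\|_z\le\|v\|_z. \tag{5}
$$
Evaluating $Nv$ amounts to solving the usual primal-dual Newton system with right-hand side $xsv$. One factorization serves for all $v$.

The first search curve is a segment in the direction of [3]:
$$
v^0=w^{-1}-\frac\rho ne,\qquad h^0=(a^0,b^0)=Nv^0,
$$
$$
\mathcal S(z)=\{z(e+\alpha h^0):\ \alpha\ge0,\ \alpha\|h^0\|_\infty\le\tfrac12\}.
$$
At its points,
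$$
f=e+\alpha v^0+\alpha^2a^0b^0,\qquad \tfrac14\le f_i\le\tfrac94,\qquad \bar f\ge1-\alpha q/n. \tag{6}
$$

The second curve is the Taylor polynomial of degree $p$ of the path on which every product $x_is_i$ is multiplied by $(1-\alpha)^m$. For $j=1,\dots,p$ let
$$
h^j=(a^j,b^j)=N\Big((-1)^j\binom mje-\sum_{l=1}^{j-1}a^lb^{j-l}\Big), \tag{7}
$$
and put $z(\alpha)=z\big(e+\sum_{j=1}^p\alpha^jh^j\big)$. Then $Hz(\alpha)=g$. Since $p\ge m$,
$$
x(\alpha)s(\alpha)=xs\big((1-\alpha)^me+E(\alpha)\big),\qquad
E(\alpha)=\sum_{\substack{1\le j,l\le p\\ j+l>p}}\alpha^{j+l}a^jb^l. \tag{8}
$$
We call $\{z(\alpha):0\le\alpha\le1\}$ the *arc*. Its admissible part is
$$
\mathcal A(z)=\{z(\alpha):\ 0\le\alpha\le1,\ z(\alpha)>0,\ \phi_\nu(z(\alpha))\le\phi_\nu(z)\}.
$$
If the arc does not meet $\Omega$, then $\mu$ is bounded away from zero on its nonnegative part. There $\phi_\nu$ tends to $+\infty$ whenever a coordinate tends to zero. So $\mathcal A(z)$ is compact, and we may define the best available reduction
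$$
\Delta(z)=\phi_q(z)-\min\{\phi_q(z'):z'\in\mathcal S(z)\cup\mathcal A(z)\}.
$$

**Algorithm 1** *Choose parameters satisfying (2) and a point $z^0\in\mathcal F^0$. For $k=0,1,\dots$:*

1. *Compute $h^0,\dots,h^p$ at $z^k$.*
2. *If the arc meets $\Omega$, return such a point and stop.*
3. *Choose any $z^{k+1}\in\mathcal S(z^k)\cup\mathcal A(z^k)$ with*
$$
\phi_q(z^k)-\phi_q(z^{k+1})\ge\max\{\Delta(z^k)/2,\ \Delta(z^k)-1\}. \tag{9}
$$

Exact minimization satisfies (9) but is not required. The searches involve no further Newton systems, and we do not count their cost. In the pure case, (9) implies the safeguard, so the algorithm just minimizes $\Phi_\rho$ approximately on the two curves.

## 3 Polynomiality of the Algorithm

Let $\delta=\omega\|v^0\|_z$. Writing $v^0=(w^{-1}-e)-(q/n)e$ and using $e^Tw=n$, we find
$$
\delta^2=\omega\Big(\sum_i\frac{(1-w_i)^2}{w_i}+\frac{q^2}n\Big)\ge(1-\omega)^2+\frac{\omega q^2}n. \tag{10}
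$$
One estimate of the potential serves both curves.

**Lemma 3.1** *Let $z,z'\in\mathcal F^0$ satisfy $x's'=\theta xs(e+u)$, where $\theta>0$ and $\|u\|_z\le\frac12$. Then*
$$
\phi_q(z')-\phi_q(z)\le q\ln\theta-\sum_iw_iv_i^0u_i+\|u\|_z^2 .
$$
*Also, $|\sum_iw_iv_i^0y_i|\le\delta\|y\|_z$ for every vector $y$.*

**Proof:** In (4), use $\ln(1+w^Tu/n)\le w^Tu/n$ and $-\ln(1+u_i)\le-u_i+u_i^2$. Then note that $\rho w_i/n-1=-w_iv_i^0$. The second claim is the Cauchy–Schwarz inequality. □

In the next two lemmas, $z\in\mathcal F^0$ is any point whose arc does not meet $\Omega$.

**Lemma 3.2** $\ \Delta(z)\ge\frac19\min\{\delta,1\}^2\ge\frac1{12}\min\{1,q^2/n\}$.

**Proof:** Let $t=\frac13\min\{\delta,1\}$ and $\alpha=t/\|v^0\|_z$. By (5), the point $z(e+\alpha h^0)$ lies in $\mathcal S(z)$, and $\|\alpha^2a^0b^0\|_z\le t^2/2\le t/6$. Apply Lemma 3.1 with $\theta=1$ and $u=\alpha v^0+\alpha^2a^0b^0$. Since $\delta\ge3t$, the change in $\phi_q$ is at most
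$$
-\delta t+\frac{\delta t}6+\Big(\frac{7t}6\Big)^2\le-\frac52t^2+\frac{49}{36}t^2\le-t^2 .
$$
The second inequality follows from (10) and $(1-\omega)^2+\omega\ge\frac34$. □

For constant $q$, this lemma guarantees a reduction of order $1/n$ only. The arc does better at the points where the segment gains little.

**Lemma 3.3** *If $\nu=q$, then*
$$
\Delta(z)\ge\frac14\Big(\frac q{12\sqrt n}\Big)^{\frac{2p+2}{2p+1}}.
$$

**Proof:** Here $q<1$. If $\delta>\frac12$, Lemma 3.2 gives $\Delta(z)\ge\frac1{36}$, which suffices. So let $\delta\le\frac12$. By (10), $\omega\ge\frac12$, and hence $\|e\|_z\le\sqrt{2n}$.

Put $\bar\alpha=1/(12\sqrt n)$ and $\beta(\alpha)=\sum_{j=1}^p\|h^j\|_z\alpha^j$. We have
$$
\|a^l\|_z\|b^j\|_z+\|a^j\|_z\|b^l\|_z\le\|h^l\|_z\|h^j\|_z .
$$
Together with (5) and (7), this gives, for $0\le\alpha\le\bar\alpha$,
$$
\beta(\alpha)\le3\alpha\sqrt{2n}+\tfrac12\beta(\alpha)^2\le\tfrac38+\tfrac12\beta(\alpha)^2 .
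$$
Thus $\beta(\alpha)\notin(\frac12,\frac32)$. Since $\beta$ is continuous and $\beta(0)=0$, it follows that $\beta(\bar\alpha)\le\frac12$.

Let $t=(q\bar\alpha)^{1/(2p+1)}\le1$ and $\alpha=t\bar\alpha$. Then $z(\alpha)>0$, and (8) gives $\|E(\alpha)\|_z\le t^{p+1}\beta(\bar\alpha)^2\le t^{p+1}/4$. Apply Lemma 3.1 with $\theta=(1-\alpha)^m\ge\frac34$ and $u=E(\alpha)/\theta$. With $U=\|u\|_z\le t^{p+1}/3$, we obtain
$$
\Delta(z)\ge q\alpha-\delta U-U^2 .
$$
Indeed, if the right side is positive then $z(\alpha)\in\mathcal A(z)$, and otherwise the inequality is trivial.

By Lemma 3.2, $\delta U\le\frac19\delta^2+\frac94U^2\le\Delta(z)+\frac94U^2$. Since $q\alpha=t^{2p+2}$,
$$
2\Delta(z)\ge q\alpha-\tfrac{13}4U^2\ge\tfrac{23}{36}t^{2p+2}.
$$
This proves the lemma. □

**Theorem 3.1** *Let $0<\varepsilon<\mu_0$ and $V=\psi_0+q\ln(\mu_0/\varepsilon)$. Every iterate with $k\ge K$ satisfies $\mu_k\le\varepsilon$, where*
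$$
K=24V\quad\text{if }q\ge\sqrt n,\qquad\qquad K=8\Big(\frac{12\sqrt n}q\Big)^{\frac{2p+2}{2p+1}}V\quad\text{if }\nu=q .
$$
*For linear programs with $\nu=q$ fixed, $O\big(\psi_0+n^{(p+1)/(2p+1)}(1+\ln(\mu_0/\varepsilon))\big)$ iterations suffice.*

**Proof:** Since $\psi\ge0$, we have $\mu_k\le\varepsilon$ once $\phi_q$ has decreased by $V$. The two values of $K$ follow from (9) and Lemmas 3.2 and 3.3.

For linear programs, $w^T(a^jb^l)=0$ for all $j$ and $l$, so $\mu_k$ is nonincreasing by (6) and (8). Each iteration with $\delta>\frac12$ reduces $\phi_q$ by at least $\frac1{72}$. Within $\lceil72V\rceil$ iterations we have therefore finished or reached a point with $\delta\le\frac12$. At such a point,
$$
\psi\le\sum_i(1-w_i)^2/w_i\le\delta^2/\omega\le\tfrac12 .
$$
Now apply the second value of $K$ from that point. □

This proves part 1 of Theorem 1.1. Note that $n^{(p+1)/(2p+1)}=\sqrt n\,n^{1/(4p+2)}\le2\sqrt n$ when $p\ge\ln n$.

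## 4 Asymptotic Analysis of the Search Curves

### 4.1 Basics and Notation

Fix an infinite run of Algorithm 1. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the run, but not on $k$. We first limit the rate at which centrality can be lost.

**Lemma 4.1** *The iterates are bounded, $\mu_k\le C\exp(-ck)$, and $\omega_k\ge c\mu_k^\nu$.*

**Proof:** Let $d_0=\frac1{24}\min\{1,q^2/n\}$. By Lemma 3.2, $q\ln\mu_k\le\phi_q(z^k)\le\phi_q(z^0)-kd_0$, which bounds $\mu_k$. Monotonicity applied to $z^k-z^0$ gives
$$
(s^0)^Tx^k+(x^0)^Ts^k\le n\mu_0+n\mu_k,
$$
so the iterates are bounded.

By (3), it remains to show that $\phi_\nu(z^k)$ is bounded above. Steps in $\mathcal A(z^k)$ do not increase $\phi_\nu$. Consider a step in $\mathcal S(z^k)$ with step size $\alpha$. Fix $0<\bar\omega\le n/(2\rho)$ so small that $-q\ln(1-2\bar\omega q/n)\le d_0$.

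Suppose that $\omega_k\le\bar\omega$, and choose $i$ with $w_i=\omega_k$. Then $v_i^0\ge1/(2\omega_k)$ and $\alpha v_i^0=\alpha(a_i^0+b_i^0)\le1$, so $\alpha\le2\bar\omega$. By (6),
$$
\phi_\nu(z^{k+1})-\phi_\nu(z^k)\le-d_0+(q-\nu)\ln(\mu_k/\mu_{k+1})\le0 .
$$
Suppose instead that $\omega_k>\bar\omega$. Then $\phi_\nu(z^k)\le C$ by (3). By (4) and (6), the step changes $\phi_\nu$ by at most a constant.

In all cases $\phi_\nu(z^{k+1})\le\max\{\phi_\nu(z^k),C\}$, and the claim follows. □

The lemma shows that $\Omega$ is nonempty. The form $u^Tv$ is positive semidefinite on $\mathcal M$, so it equals $\|T(u,v)\|^2$ there for some matrix $T$. For $\bar z\in\Omega$ and $Hz=g$,
$$
x^Ts=\bar x^Ts+\bar s^Tx+\|T(z-\bar z)\|^2. \tag{11}
$$
Consequently,
$$
\Omega=\{z\ge0:\ Hz=g,\ \bar x^Ts+\bar s^Tx=0,\ T(z-\bar z)=0\}. \tag{12}
$$
This set is convex, so it contains a maximally complementary solution. From now on $\bar z$ denotes one.

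We give each of the $2n$ coordinates a *degree*. If one member of the pair $(\bar x_i,\bar s_i)$ is positive, that coordinate has degree $0$ and its partner has degree $m$. If both members vanish, which by assumption requires $m=2$, both have degree $1$. The degrees in every pair add up to $m$. Put $\sigma_k=\mu_k^{1/m}$.

**Lemma 4.2** *For each coordinate $j$, $\ z_j^k\le C\sigma_k^{\deg j}$.*

**Proof:** For degree $0$ this is boundedness. For degree $m$ it follows from (11), in which all terms are nonnegative.

The remaining coordinates vanish on $\Omega$. Hoffman's theorem [2] bounds the distance from a point to a nonempty polyhedron by a constant times the residual in the defining linear system. By (11) and (12), it gives $\operatorname{dist}(z^k,\Omega)\le C(\mu_k+\sqrt{\mu_k})\le C\sqrt{\mu_k}$. □

### 4.2 Estimation of the Newton Operator

The norm in (5) degenerates as $\omega\to0$. We can avoid this loss under the following condition, which will later be verified whenever a strictly complementary solution exists.

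> **(S)** The solution $\bar z$ is strictly complementary, and the coordinates of $z^k$ of degree $0$ are bounded away from zero.

The proof below uses a sign argument of the kind used by Stewart [12] for scaled projections. Related estimates for monotone problems appear in [7].

**Lemma 4.3** *Under (S), the Euclidean operator norm of $N$ at $z^k$ is bounded independently of $k$.*

**Proof:** For $d=(u,v)\in\mathcal M$, let $d^+$ be obtained by setting to zero all pairs with $u_iv_i<0$. We claim that
$$
\|d\|\le C\|d^+\|\qquad\text{for all }d\in\mathcal M. \tag{13}
$$
Otherwise there are unit vectors $d^l=(u^l,v^l)\in\mathcal M$ with $(d^l)^+\to0$. After passing to a subsequence, they have a common sign pattern and converge to a unit vector $(\bar u,\bar v)\in\mathcal M$.

Let $I=\{i:u_i^lv_i^l<0\}$. The limit vanishes on the pairs outside $I$, and $\bar u_i\bar v_i\le0$ on $I$. Monotonicity forces $\bar u^T\bar v=0$. A zero of a positive semidefinite form lies in its kernel, so
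$$
\sum_{i\in I}(\bar u_iv_i^l+\bar v_iu_i^l)=0 .
$$
Every product in this sum is nonpositive, and $u_i^l,v_i^l\ne0$ on $I$. Hence $(\bar u,\bar v)=0$, a contradiction. This proves (13).

Now let $(a,b)=Ny$ at $z^k$. If $a_ib_i\ge0$, then $|a_i|,|b_i|\le|y_i|$. Since $z^k$ is bounded, (13) gives $\|(x^ka,s^kb)\|\le C\|y\|$. By (S), one member of each pair $(x_i^k,s_i^k)$ is bounded away from zero. So one of $|a_i|,|b_i|$ is at most $C\|y\|$. The other is also, because $a_i+b_i=y_i$. □

### 4.3 Estimation of the Arc

We treat two settings together. In the *general setting*, which needs no further hypothesis, put $\eta_k=\omega_k$. In *setting (S)*, assume (S) and put $\eta_k=1$. Define
$$
\lambda_k=C_0\sigma_k/\eta_k,\qquad \xi_k=52\lambda_k^{p+1-m},
$$
where the constant $C_0$ is supplied by the next lemma. In both settings, Lemma 4.1 gives
$$
\lambda_k\le C\mu_k^{1/m-\nu},\qquad \sum_k\lambda_k<\infty,\qquad\xi_k\to0. \tag{14}
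$$
Let $D(t)$ be the diagonal matrix with entries $t^{\deg j}$, where $t^0=1$. The next lemma continues the weighted path through $z^k$ to a complex disc whose radius tends to infinity.

**Lemma 4.4** *In either setting, $C_0$ can be chosen so that the following holds for $z=z^k$ and all large $k$. There is a function $h$ with values in $\mathbb C^{2n}$, continuous on $|\alpha|\le1/\lambda_k$, holomorphic in the interior and real for real $\alpha$, such that $h(0)=0$ and $\|h(\alpha)\|_\infty\le\frac14$. The point*
$$
\tilde z(\alpha)=D(1-\alpha)\big(z(e+h(\alpha))\big)
$$
*satisfies $H\tilde z(\alpha)=g$ and $\tilde x(\alpha)\tilde s(\alpha)=(1-\alpha)^mxs$. For $0\le\alpha\le1$ we have $\|h(\alpha)\|_\infty\le C\lambda_k$, and in setting (S) we have $\|h(\alpha)\|_\infty\le C\mu_k$.*

The proof is deferred to Section 7.

**Lemma 4.5** *In either setting, the arc at $z=z^k$ has the following properties for all large $k$ and all $\alpha\in[0,1]$.*

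1. *$\|E(\alpha)\|_\infty\le\xi_k$.*
2. *If $(1-\alpha)^m\ge2\xi_k$, then $z(\alpha)>0$.*
3. *If $\deg j=0$, then $|z_j(\alpha)/z_j-1|$ is at most $C\lambda_k$, and at most $C\mu_k$ in setting (S).*

**Proof:** Take $k$ so large that $\lambda=\lambda_k\le\frac12$. Comparing powers of $\alpha$ in the equations for $\tilde z$ shows that the Taylor coefficients of $\tilde z/z$ satisfy (7). So $z(\alpha)$ is the Taylor polynomial of $\tilde z(\alpha)$ of degree $p$.

By Cauchy's estimate, the $i$th Taylor coefficient of $1+h_j$ has modulus at most $\lambda^i$. Let $l=\deg j\le m$. For $i>p$, the $i$th coefficient of $(1-\alpha)^l(1+h_j)$ then has modulus at most $2^l\lambda^{i-l}\le4\lambda^{i-l}$. Summing over $i>p$ gives
$$
\Big|\frac{z_j(\alpha)}{z_j}-(1-\alpha)^l(1+h_j(\alpha))\Big|\le8\lambda^{p+1-l}\le8y,\qquad y:=\lambda^{p+1-m}\le\tfrac12. \tag{15}
$$
Multiplying the two members of a pair, we get $|E_i(\alpha)|\le2\cdot\frac54\cdot8y+64y^2\le52y$. This is part 1.

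Under the hypothesis of part 2, $(1-\alpha)^l(1+h_j(\alpha))\ge\frac32\xi_k>8y$, so $z_j(\alpha)>0$.

Part 3 follows from Lemma 4.4 and the first inequality of (15) with $l=0$. In setting (S) we also use $\lambda^{p+1}\le\lambda^m=C_0^m\mu_k$. □

### 4.4 Accumulation Points

We next show that the search eventually takes almost the full step on the arc.

**Lemma 4.6** *In either setting, for all large $k$, the point $z^{k+1}$ lies on the arc and $\mu_{k+1}\le C\xi_k\mu_k$.*

**Proof:** Suppose that $\theta=(1-\alpha)^m\ge2\xi_k$. By Lemma 4.5, $z(\alpha)>0$, and all the ratios $f_i$ in (4) lie in $[\theta/2,3\theta/2]$. Hence
$$
|\phi_t(z(\alpha))-\phi_t(z^k)-t\ln\theta|\le2\rho\qquad\text{for }t\in\{\nu,q\}. \tag{16}
$$
Since $\xi_k\to0$, the point with $\theta=2\xi_k$ belongs to $\mathcal A(z^k)$ for large $k$. By (9),
$$
\phi_q(z^{k+1})-\phi_q(z^k)\le q\ln(2\xi_k)+2\rho+1. \tag{17}
$$
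The right side tends to $-\infty$. On $\mathcal S(z^k)$, the change in $\phi_q$ is bounded by (4) and (6). Thus $z^{k+1}=z(\alpha_k)$ for some $\alpha_k\in[0,1]$ when $k$ is large.

Let $\theta_k=(1-\alpha_k)^m$. Either $\theta_k<2\xi_k$, or (16) and (17) give $\theta_k\le2\xi_k\exp((4\rho+1)/q)$. In both cases $\mu_{k+1}\le(\theta_k+\xi_k)\mu_k\le C\xi_k\mu_k$. □

**Theorem 4.1** *The iterates of an infinite run converge to a maximally complementary solution $z^*$.*

**Proof:** Use the general setting. If $\deg j=0$, then Lemmas 4.5 and 4.6 and (14) give
$$
\sum_k|z_j^{k+1}/z_j^k-1|<\infty .
$$
Since all $z_j^k$ are positive, they converge to a positive limit. The other coordinates tend to zero by Lemma 4.2. The limit is feasible and has the same support as $\bar z$. □

## 5 Quadratic and Higher-Order Convergence

The following theorem completes the proof of Theorem 1.1.

**Theorem 5.1** *Consider an infinite run, and let $r=(p+1)/m$.*

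1. *If a strictly complementary solution exists, then*
$$
\mu_{k+1}\le C\mu_k^r,\qquad\|z^{k+1}-z^*\|\le C\|z^k-z^*\|^r .
$$
2. *Otherwise $m=2$, and*
$$
\mu_{k+1}\le C\mu_k^{(1-2\nu)r},\qquad\|z^{k+1}-z^*\|\le C\|z^k-z^*\|^{(1-5\nu)r}.
$$

**Proof:** It suffices to consider large $k$. By Lemma 4.6, $\mu_{k+1}/\mu_k\to0$.

In the first case, Theorem 4.1 shows that (S) holds. In that setting $\xi_k=C\mu_k^{r-1}$, so $\mu_{k+1}\le C\mu_k^r$. All degrees are $0$ or $m$, so Lemmas 4.2 and 4.5 give $\|z^{k+1}-z^k\|\le C\mu_k$. Summation yields $\|z^k-z^*\|\le C\mu_k$. Conversely, $\mu_k\le C\|z^k-z^*\|$, because $x^Ts$ is Lipschitz on bounded sets. These inequalities prove part 1.

In the second case, use the general setting. Lemma 4.6 and (14) give
$$
\mu_{k+1}\le C\mu_k^{1+(p-1)(1/2-\nu)}\le C\mu_k^{(1-2\nu)r}.
$$
Lemmas 4.2 and 4.5 give $\|z^{k+1}-z^k\|\le C\mu_k^{1/2-\nu}$, and hence $\|z^k-z^*\|\le C\mu_k^{1/2-\nu}$. There is an index $i$ with $x_i^*=s_i^*=0$, so Lemma 4.1 yields
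$$
\|z^k-z^*\|^2\ge2x_i^ks_i^k\ge2\omega_k\mu_k\ge c\mu_k^{1+\nu}.
$$
Therefore
$$
\|z^{k+1}-z^*\|\le C\mu_k^{r(1-2\nu)^2/2}\le C\|z^k-z^*\|^{r(1-2\nu)^2/(1+\nu)}.
$$
Finally, $(1-2\nu)^2\ge(1+\nu)(1-5\nu)$. □

For $m=1$, the safeguard affects the best available reduction only finitely often, whatever the value of $\rho$.

**Proposition 5.1** *Let $m=1$. In an infinite run, for all large $k$, every minimizer of $\Phi_\rho$ on the strictly positive part of the arc belongs to $\mathcal A(z^k)$.*

**Proof:** Let $f_i(\alpha)=1-\alpha+E_i(\alpha)$. Markov's inequality states that $\max|P'|\le2d^2\max|P|$ on $[0,1]$ for polynomials of degree at most $d$. By Lemma 4.5, $|E_i'|\le8p^2\xi_k$. For large $k$, all $f_i'$ and $\bar f'$ therefore lie in $[-\frac32,-\frac12]$.

Let $\alpha$ be a minimizer. Comparison with $\theta=2\xi_k$ in (16) gives $1-\alpha\le C\xi_k$. Thus $\alpha>0$ and $\bar f(\alpha)\le C\xi_k$. The derivative of the potential at $\alpha$ is nonpositive, so (4) gives
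$$
\sum_i|f_i'|/f_i\le\rho|\bar f'|/\bar f .
$$
Hence $\bar f/f_i\le3\rho$ for every $i$. The change in $\phi_\nu$ is then at most $\nu\ln(C\xi_k)+n\ln(3\rho)$, which is eventually negative. □

The next example shows that our analysis cannot be replaced by a proof that the iterates stay near the central path.

**Proposition 5.2** *Apply Algorithm 1, with $m=p=1$, any $\rho>2$ and exact minimization, to the linear program $\min\{x_1:x_1+x_2=1,\ x\ge0\}$. From every strictly feasible starting point, the run is infinite and $\omega_k\to0$.*

**Proof:** Strictly feasible points have the form $x=(u,1-u)$, $s=(1+v,v)$, with $0<u<1$ and $v>0$. The arc is a line with direction
$$
\dot u=-\frac{u(1-u)}{1-u+v},\qquad\dot v=-\frac{v(1+v)}{1-u+v}.
$$
Since $\dot u\dot v>0$, we have $f_i=1-\alpha+\kappa_i\alpha^2$ with $\kappa_1>0>\kappa_2$, and $\bar f=1-\alpha$. The gap vanishes only at $\alpha=1$, where $f_2<0$. So the algorithm never stops.

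By Lemma 4.5, $\kappa_i\to0$. By Lemma 4.6 and Proposition 5.1, the step is eventually a stationary point of (4) with $t=q$. That is,
$$
\rho=(1-2\kappa_1\alpha)\,\bar f/f_1+(1-2\kappa_2\alpha)\,\bar f/f_2 .
$$
Since $\bar f/f_1<1$, we obtain $\liminf_k\bar f/f_2\ge\rho-1>1$. The step multiplies $w_2$ by $f_2/\bar f$, so $w_2\to0$. □

Finally, we remove the need for a strictly feasible point in linear programming. We use the self-dual embedding of [20] in the symmetric form of [11, Chapter 2]. It associates with any linear program a problem (1) whose equations are $s=Mx+g$, with $M$ skew-symmetric and $x=s=e$ feasible. This problem has a strictly complementary solution. Every such solution yields either an optimal primal-dual pair for the linear program or a certificate that the primal or the dual is infeasible.

**Corollary 5.1** *Apply Algorithm 1 to an embedding of order $n$, starting from $x=s=e$, with $m=p=1$, $\nu=\frac12$ and $\rho=n+\sqrt n$. For $0<\varepsilon\le\frac12$, it stops or reaches $\mu\le\varepsilon$ in $O(\sqrt n\ln(1/\varepsilon))$ iterations. It either stops at a strictly complementary solution or converges Q-quadratically to one.*

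**Proof:** By Theorem 1.1, only finite termination needs attention. Skew-symmetry gives $\bar f=1-\alpha$ on the arc, so termination requires $\alpha=1$. By (7), $x_i(1)/x_i+s_i(1)/s_i=1$ for every $i$. Hence the returned solution is strictly complementary. □

## 6 Conclusion

On monotone complementarity problems with a strictly feasible starting point, searching the single function $\Phi_{n+1/10}$ on two curves gives $O(\sqrt n)$ iterations per digit and any prescribed Q-order of convergence. For a fixed target order, each iteration needs one factorization and $O(\ln n)$ solves. Compared with [19], this improves the complexity bound and the order, enlarges the class of problems, and makes the limit maximally complementary. Our directions differ from the Iri–Imai directions of [19], and we make no new claim about those.

Two questions remain open. For $\rho=n+\sqrt n$, we use the safeguard to bound the loss of centrality, and we do not know whether it can be omitted altogether. Without strict complementarity, our order for the iterates falls short of $(p+1)/2$ by the factor $1-5\nu$, and we do not know whether any loss is necessary.

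## 7 Proof of Lemma 4.4

We rescale the coordinates by their degrees, as Stoer and Wechs [13] do to prove that weighted paths are analytic. Since our weights may tend to zero, we need an explicit radius of analyticity. A contraction argument provides it. We omit the index $k$ and assume $\sigma\le1$.

**Rescaling.** Order the columns of $H$ by degree. After row operations on $Hz=g$, the matrix has a block upper triangular form $(H_{lj})_{0\le l\le j\le m}$ in which each $H_{ll}$ has full row rank. Some blocks may be empty. Let $H(t)$ be the polynomial matrix with blocks $t^{j-l}H_{lj}$. Block row $l$ of $HD(t)$ is $t^l$ times block row $l$ of $H(t)$. Thus
$$
H(t)y=0\ \Longrightarrow\ HD(t)y=0,\qquad\text{and the converse holds for }t\ne0. \tag{18}
$$
The last block row of $H(t)$ does not depend on $t$.

Let $y$ be a vector whose last block is zero. We solve $H(\sigma)d=y$ by setting the coordinates of $d$ of degree $m$ to zero and back-substituting with fixed right inverses of the $H_{ll}$. This defines a linear map $d=Py$ with $\|P\|\le C$.

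Put $\hat z=D(\sigma)^{-1}z$. Then $\hat x\hat s=w$, and $\|\hat z\|\le C$ by Lemma 4.2. Since $D(t)\bar z=\bar z$ for every $t$, (18) gives
$$
H(\sigma)(\hat z-\bar z)=0. \tag{19}
$$

**The fixed-point map.** Let $\|\cdot\|_*$ be $\|\cdot\|_z$ in the general setting and the Euclidean norm in setting (S). Both norms dominate the Euclidean norm and satisfy $\|uv\|_*\le\|u\|_*\|v\|_*$. By (5) or Lemma 4.3, $N$ has operator norm at most a constant $L\ge1$. The same bound holds for its complex linear extension.

For $\alpha\in\mathbb C$ and $h=(a,b)\in\mathbb C^{2n}$, define
$$
B(\alpha)=H(\sigma)-H(\sigma(1-\alpha)),
$$
$$
\gamma=(\gamma_x,\gamma_s)=\hat z^{-1}\,\Big(PB(\alpha)\big(\hat z(e+h)-\bar z\big)\Big),
$$
$$
\mathcal T_\alpha(h)=\gamma-N(\gamma_x+\gamma_s)-N(ab).
$$
The last block row of $B(\alpha)$ is zero, so $\gamma$ is well defined. Also, $\|B(\alpha)\|\le C\sigma|\alpha|$ whenever $\sigma|\alpha|\le1$.

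We claim that
$$
\|\hat z^{-1}(Py)\|_*\le C\|y\|/\eta. \tag{20}
$$
In the general setting, this follows from
$$
\frac{\sqrt{w_i/\omega}}{\hat x_i}=\frac{\hat s_i}{\sqrt{\omega w_i}}\le\frac C\omega
$$
and the same inequality with $\hat x$ and $\hat s$ exchanged. In setting (S), $Py$ is supported on coordinates of degree $0$. There $\hat z_j=z_j$ is bounded away from zero, so (20) holds again.

**Contraction.** Consider the ball $\|h\|_*\le1/(4L)$. By (20), the affine map $h\mapsto\gamma-N(\gamma_x+\gamma_s)$ has, on this ball, both values and Lipschitz constant bounded by $C\|B(\alpha)\|/\eta$. Choose $C_0\ge1$ so large that this bound is at most $1/(8L)$ whenever
$$
|\alpha|\le\frac\eta{C_0\sigma}=\frac1\lambda .
$$
On the same ball, $h\mapsto N(ab)$ has values of norm at most $1/(16L)$ and Lipschitz constant at most $\frac12$. Hence $\mathcal T_\alpha$ maps the ball into itself and is a contraction with factor $\frac58$.

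The successive approximations starting from $h=0$ are polynomials in $\alpha$ with real coefficients. They converge uniformly on the disc to the fixed point $h(\alpha)$. This function is therefore continuous, holomorphic in the interior and real for real $\alpha$, and $\|h(\alpha)\|_\infty\le\frac14$. Moreover,
$$
\|h(\alpha)\|_*\le\tfrac83\|\mathcal T_\alpha(0)\|_*\le C\|B(\alpha)\|/\eta. \tag{21}
$$
In particular, $h(0)=0$. For large $k$ the disc contains $[0,1]$, and (21) gives $\|h(\alpha)\|_\infty\le C\lambda$ there.

In setting (S), only the degrees $0$ and $m$ occur, so $H(t)$ is an affine function of $t^m$. Then $\|B(\alpha)\|\le C\sigma^m=C\mu$ on $[0,1]$, and (21) gives $\|h(\alpha)\|_\infty\le C\mu$.

**The path equations.** At the fixed point,
$$
h-\gamma=-N(\gamma_x+\gamma_s+ab). \tag{22}
$$
Adding the two halves of (22) gives $a+b+ab=0$, that is, $(e+a)(e+b)=e$. The degrees in each pair add up to $m$, so $\tilde x(\alpha)\tilde s(\alpha)=(1-\alpha)^mxs$.

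Equation (22) also gives $H\big(z(h-\gamma)\big)=0$, and hence $H(\sigma)(\hat zh)=H(\sigma)(\hat z\gamma)$ by (18). Let $y=\hat z(e+h)-\bar z$. By (19) and the definition of $\gamma$, the last equation reads $H(\sigma)y=B(\alpha)y$. Thus $H(\sigma(1-\alpha))y=0$. Since $D(\sigma(1-\alpha))y=\tilde z(\alpha)-\bar z$, a final use of (18) gives $H\tilde z(\alpha)=g$. □
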